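\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\U}{\mathcal{U}}

\begin{document}

\title{Optimal Auctions with Multilevel Quantized Bids:\\ The Exact Worst Case for Identical Buyers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper considers the sale of one object to risk-neutral buyers with independent private values, each of whom can send only one of $k$ bids. We compare the seller's gain from the best incentive-compatible and individually rational auction with the gain from the optimal auction with analog bids. For identically distributed values and every $k\ge2$, the worst ratio over all distributions and all numbers of buyers is exactly a constant $\Gamma_k$, the eigenvalue of an explicit nonlinear integral equation. Its first instance, $\Gamma_2\approx0.745$, is the Hill--Kertz constant. For independent values that need not be identically distributed, $k+3$ levels guarantee the ratio $\Gamma_k$. The number of levels needed for a prescribed guarantee is thus determined exactly in the first case, and to within three in the second.
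\end{abstract}

\section{Introduction}

Optimal auction design asks how a seller should allocate and price an object when the buyers know their own values and act selfishly. Myerson \cite{My} solved this problem for independent values, assuming that a bid is a real number. In sensor networks and spectrum markets, however, a bid may have to fit into a few bits. Cao, Brahma and Varshney \cite{CBV} found the optimal auction for binary bids with given quantization thresholds. They optimized the threshold for one uniformly distributed buyer, and studied the loss due to quantization by simulation.

Other work covers more levels. Blumrosen, Nisan and Segal \cite{BNS} characterized optimal auctions for two buyers or two bids. For bounded values they proved an additive loss of order $1/k^2$, and showed that this order is tight. Kos \cite{Kos} characterized optimal auctions for symmetric buyers. The level auctions of \cite{MR} give multiplicative guarantees with a number of levels that depends on the range of the values. (A guarantee of $1-e^{-k}$ is stated in \cite{AMMN} for descending auctions with $k$ prices. The lower bound of \cite{BNS} excludes that rate in our model.)

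Exact worst-case ratios have been available, as far as we know, only for $k=2$. A binary auction that never serves the low bid is a sequential posted-price mechanism. For identical buyers its worst ratio is the Hill--Kertz constant \cite{HK,Ke,CFHOV,CFPV}. Three recent computer-assisted proofs extend that constant to nonidentical buyers \cite{PT26,Si,Li}.

In this paper we extend the auction of \cite{CBV} to $k$ levels, which is routine, and then choose the thresholds. There are two main results.
\begin{itemize}
\item For identically distributed values we find the exact worst-case ratio $\Gamma_k$ for every $k$. We construct both the thresholds that guarantee it and the distributions that prevent any improvement (Theorem~\ref{thm:iid}).
\item For independent, nonidentical values we show that three extra levels restore the guarantee $\Gamma_k$ (Theorem~\ref{thm:general}).
\end{itemize}
Neither guarantee needs regular or bounded distributions, and no proof uses a computer. We do not prove that the three extra levels can be removed.

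Several ingredients are borrowed. Staggered thresholds with priorities come from \cite{BNS,Kos}, and the centering conditions behind our hard instance follow the ``mutually centered'' thresholds of \cite{BNS}. Comparison with a Poisson market is familiar from prophet inequalities \cite{Al,Ha}, as are random arrival times \cite{PT22} and the realization of a given variable as a virtual value \cite{CFPV}.

Sections II and III give the model and the design problem. Section IV treats given thresholds, Section V contains the main results, and Section VI concludes. The proofs are in the appendices.

\section{Auction Model}

A seller with value $v_0$ offers one object to $N$ buyers. All parties are risk neutral. The values $v_i$ are independent and have finite means. The distribution function of $v_i$ is continuous and strictly increasing on its support $[a_i,b_i]$, where $-\infty<a_i<b_i\le\infty$. Let $v_i(q)$ be the value that $v_i$ exceeds with probability $q$. We call $q$ the \emph{quantile} of that value, so a small quantile means a high value.

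The seller announces quantiles $0=q_{i,0}\le q_{i,1}\le\dots\le q_{i,k}=1$, which define thresholds $\eta_{i,j}=v_i(q_{i,j})$. Buyer $i$ is asked to bid $\omega_i=j$ if the quantile of $v_i$ lies in the \emph{cell} $(q_{i,j-1},q_{i,j}]$. Thus bid $1$ is the highest. Empty cells are discarded. The bids are sent simultaneously, and buyer $i$ then wins with probability $\alpha_i(\boldsymbol\omega)$ and pays $p_i(\boldsymbol\omega)$.

\section{Auction Design Problem Formulation}

Let $Q_i^j$ and $P_i^j$ be the winning probability and expected payment of buyer $i$ for bid $j$ when the others are truthful. The seller maximizes the \emph{gain} over keeping the object,
\[
\E\sum_i\big[p_i(\boldsymbol\omega)-v_0\,\alpha_i(\boldsymbol\omega)\big],
\]
subject to the following constraints.
\begin{itemize}
\item \emph{Individual rationality (IR):} $vQ_i^j-P_i^j\ge0$ for every value $v$ in cell $j$.
\item \emph{Incentive compatibility (IC):} $vQ_i^j-P_i^j\ge vQ_i^l-P_i^l$ for every such $v$ and every bid $l$.
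\item \emph{Feasibility:} $\alpha_i\ge0$ and $\sum_i\alpha_i\le1$.
\end{itemize}
Let $\U_k$ be the supremum of the gain over all thresholds and all such auctions.

Requiring thresholds loses nothing. In an equilibrium of any mechanism with $k$ simultaneous messages per buyer, a buyer's utility is a maximum of $k$ affine functions of the value. The interim outcome is therefore constant on each of at most $k$ intervals. Averaging over these intervals gives an auction of the above form with the same gain.

Put $R_i(q)=q\,(v_i(q)-v_0)$. This function is continuous on $[0,1]$, with $R_i(0)=0$. Let $\bar R_i$ be its least concave majorant, and let $X_i(q)=\max\{\bar R_i'(q),0\}$. We also write $X_i$ for this function evaluated at the buyer's random quantile. By Myerson's theorem \cite{My}, the optimal gain with analog bids is
\[
\U_\infty=\E\max_iX_i .
\]
We assume $\U_\infty>0$ and study the ratio $\U_k/\U_\infty$.

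\section{Optimal Auction Design for Given Quantization Thresholds}

This section adapts Myerson's argument to $k$ cells. Set $Q_i^{k+1}=0$.

\begin{lem}\label{lem:ic}
IC holds if and only if $Q_i^j\ge Q_i^{j+1}$ and $P_i^j-P_i^{j+1}=\eta_{i,j}(Q_i^j-Q_i^{j+1})$ for all $i$ and $j<k$. Under IC and IR the gain is at most
\begin{equation}\label{eq:gain}
\sum_{i,j}(Q_i^j-Q_i^{j+1})R_i(q_{i,j})=\sum_{i,j}Q_i^j\big(R_i(q_{i,j})-R_i(q_{i,j-1})\big),
\end{equation}
with equality if every buyer has zero utility at the value $a_i$.
\end{lem}

\begin{thm}\label{thm:given}
Let $u_i(j)$ be the slope, over cell $j$, of the least concave majorant of the points $(q_{i,l},R_i(q_{i,l}))$, $0\le l\le k$. For the given thresholds, the optimal gain is $\E\max\{0,u_1(\omega_1),\dots,u_N(\omega_N)\}$. It is attained by a deterministic auction that is dominant-strategy IC and ex post IR.
\end{thm}
\begin{proof}
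See Appendix~\ref{app:given} for both statements.
\end{proof}

For $k=2$ this is Theorem~1 of \cite{CBV}. The auction works as follows.
\begin{itemize}
\item The buyer with the largest positive $u_i(\omega_i)$ wins, with ties broken by index.
\item The winner pays the lower threshold of the lowest bid that would still have won.
\end{itemize}

Our guarantees use simple allocation rules. A \emph{priority rule with $M$ served cells} consists of quantiles $q_{i,1}\le\dots\le q_{i,M}$ for each buyer and an ordering of the pairs $(i,j)$ in which $(i,j)$ precedes $(i,j+1)$. It selects the buyer in the first pair $(i,j)$ for which the quantile of $v_i$ is at most $q_{i,j}$. Write $X_{\rm win}$ for the selected buyer's $X_i$, with $X_{\rm win}=0$ if there is none.

\begin{lem}\label{lem:priority}
Every priority rule with $M$ served cells satisfies $\U_{M+1}\ge\E X_{\rm win}$.
\end{lem}
\begin{proof}
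See Appendix~\ref{app:priority}.
\end{proof}

\section{Optimal Quantization Thresholds}

\subsection{The Constant $\Gamma_k$}

Fix $k\ge2$ and put $m=k-1$. Consider continuous nonincreasing functions $y:(-\infty,m]\to[0,1]$ that equal $1$ on $(-\infty,0]$ and for which $\Lambda=-\log y$ is integrable on $[0,m]$. Define
\[
S(t)=\exp\Big(-\int_{t-1}^t\Lambda\Big),\qquad (Ty)(\ell)=\int_\ell^{\min(\ell+1,m)}S(t)\,dt .
\]
So $T$ takes a geometric mean over a backward window, and then integrates over a forward window. We seek a solution of
\begin{equation}\label{eq:eigen}
Ty=\Gamma y\quad\text{on }[0,m].
\end{equation}

\begin{lem}\label{lem:eigen}
Equation \eqref{eq:eigen} has a solution $(\Gamma,y)$. In every solution, $y(m)=0$, the right derivative of $y$ is negative on $[0,m)$, and
\begin{align}
\Gamma&<\frac{2k}{\pi}\sin\frac{\pi}{2k},\label{eq:upper}\\
\Gamma&\ge1-\frac{\pi^2}{24(k-2)^2}\qquad(k\ge3),\label{eq:lower}\\
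y(m-s)&\le(1-\Gamma)\,e^{s+2}\qquad(s\ge0).\label{eq:tail}
\end{align}
\end{lem}
\begin{proof}
See Appendix~\ref{app:eigen}.
\end{proof}

The next theorem holds for every solution. It therefore shows that $\Gamma$ is unique, and we denote it by $\Gamma_k$. For $k=2$ we have $\Gamma y'=-S$ and $S'=S\log y$, so $y'=y(\log y-1)+1-1/\Gamma$. This gives the Hill--Kertz equation
\[
\int_0^1\frac{dy}{y(1-\log y)+1/\Gamma_2-1}=1 .
\]

\subsection{Identically Distributed Buyers}

Define
\begin{equation}\label{eq:thresholds}
r_j=1-\exp\Big(-\int_{(j-1)/N}^{j/N}\Lambda\Big),\qquad j=1,\dots,Nm .
\end{equation}
The \emph{staggered rule} gives buyer $i$ the quantiles $r_i,r_{i+N},\dots,r_{i+(m-1)N}$ and tests them in the order $r_1,r_2,\dots$. These quantiles do not depend on the distribution.

\begin{thm}\label{thm:iid}
Let $k\ge2$ and let the values be identically distributed.
\begin{enumerate}
\item[(a)] For every $N$, the staggered rule has $\E X_{\rm win}\ge\Gamma_k\U_\infty$. Hence $\U_k\ge\Gamma_k\U_\infty$.
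\item[(b)] There are regular distributions with bounded support, one for each $N$, for which $\U_k/\U_\infty\to\Gamma_k$ as $N\to\infty$.
\end{enumerate}
\end{thm}
\begin{proof}
See Appendix~\ref{app:iid}.
\end{proof}

Here regular means that $R_i$ is concave. In that case the seller simply uses \eqref{eq:thresholds}, raising to the monopoly price any threshold that falls below it. These thresholds are optimal in the worst case over $N$ and the distribution. They need not be optimal for a particular market.

\subsection{Nonidentical Buyers}

\begin{thm}\label{thm:general}
For every $k\ge2$, every $N$ and all independent values as in Section II, $\U_{k+3}\ge\Gamma_k\U_\infty$.
\end{thm}
\begin{proof}
See Appendix~\ref{app:general}.
\end{proof}

The proof shifts each buyer's thresholds by an independent random amount. It then adjusts the priorities so that each buyer blocks the others exactly as often as a Poisson population would. The adjustment is safe wherever $\Lambda$ has slope at most one. The extra levels let us enforce this condition near $t=m$, where $\Lambda$ becomes infinite.

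\begin{cor}
For $0<\varepsilon<1$, let $K$ be the least $k\ge2$ with $\Gamma_k\ge1-\varepsilon$. The least number of levels $k\ge2$ that guarantees $\U_k\ge(1-\varepsilon)\U_\infty$ is exactly $K$ for identically distributed values. For independent values it lies between $K$ and $K+3$. Moreover,
\[
\pi/\sqrt{24\varepsilon}-1<K\le\big\lceil\pi/\sqrt{24\varepsilon}\,\big\rceil+2 .
\]
\end{cor}
\begin{proof}
Combine Theorems~\ref{thm:iid} and~\ref{thm:general} with \eqref{eq:upper} and \eqref{eq:lower}. The inequality $\sin x\le x-x^3/6+x^5/120$ shows that the right side of \eqref{eq:upper} is at most $1-\pi^2/(24(k+1)^2)$.
\end{proof}

\section{Conclusion}

We determined the exact worst-case cost of $k$-level bids for identically distributed buyers, and showed that differences among independent buyers cost at most three more levels. Whether $\Gamma_k$ is also the exact ratio for nonidentical buyers remains open for $k\ge3$. For $k=2$ it is, by \cite{PT26,Si,Li}.

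\appendices

\section{Proofs of Lemma~\ref{lem:ic} and Theorem~\ref{thm:given}}\label{app:given}

Omit the index $i$. Applying IC to values on the two sides of $\eta_j$ gives the payment identity. The advantage of bid $j$ over bid $j+1$ is then $(v-\eta_j)(Q^j-Q^{j+1})$, so IC forces $Q^j\ge Q^{j+1}$. Conversely, summing these advantages proves IC.

IR at $a=\eta_k$ gives $P^k\le\eta_kQ^k$, and hence $P^j\le\sum_{l\ge j}\eta_l(Q^l-Q^{l+1})$. Subtract $v_0Q^j$, multiply by $q_j-q_{j-1}$ and sum. This gives \eqref{eq:gain} with the stated case of equality.

For the theorem, replace $R_i$ in \eqref{eq:gain} by the majorant of the $k+1$ points. The sum does not decrease, and it becomes $\E\sum_i\alpha_iu_i(\omega_i)\le\E\max\{0,\max_iu_i(\omega_i)\}$. The stated allocation is monotone, so its threshold payments make it dominant-strategy IC and ex post IR, with zero utility at $a_i$. Wherever the majorant exceeds $R_i(q_{i,j})$ we have $u_i(j)=u_i(j+1)$, and so $Q_i^j=Q_i^{j+1}$. Every inequality is therefore an equality.

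\section{Proof of Lemma~\ref{lem:priority}}\label{app:priority}

For a priority rule, $Q_i^j=\prod_{l\ne i}(1-q_{l,j(l)})$, where $(l,j(l))$ is the last pair of buyer $l$ before $(i,j)$, and $j(l)=0$ if there is none. Also $Q_i^{M+1}=0$. The rule is monotone, so with threshold payments its gain is \eqref{eq:gain}.

First replace each $q_{i,j}$, $j\le M$, by $\min(q_{i,j},q_i^*)$, where $q_i^*$ maximizes $\bar R_i$. No $Q_i^j$ decreases, and the increment of $\bar R_i$ over the new cell is the integral of $X_i$ over the old cell. So \eqref{eq:gain}, evaluated with $\bar R_i$, is now at least $\E X_{\rm win}$.

Next draw independent uniform variables $\xi_i\in(0,1)$. If $q_{i,j}$ lies in a component $(c,d)$ of $\{R_i<\bar R_i\}$, move it to $d$ when $\xi_i<(q_{i,j}-c)/(d-c)$, and to $c$ otherwise. This preserves the order of the buyer's quantiles and the mean of each. It also makes the mean of $R_i$ at the new quantile equal to $\bar R_i(q_{i,j})$. By independence and the product formula for $Q_i^j$, the expected gain is \eqref{eq:gain} evaluated with $\bar R_i$. Some realization does at least as well.

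\section{Proof of Lemma~\ref{lem:eigen}}\label{app:eigen}

The operator $T$ extends to nonnegative functions on $[-1,m]$. It is order preserving and homogeneous of degree one.

\emph{Existence.} Let $\varphi(t)=\epsilon(m-t)e^{-10t}$ with $\epsilon=e^{-10}/(m+1)$, so that $\varphi\le1$ on $[-1,m]$. If $y\ge\varphi$, then $m-t+v\ge v(m-t+1)$ for $v\in[0,1]$ gives
\[
S(t)\ge\epsilon\,e^{-10(t-1/2)}(m-t+1)/e .
\]
Integrating only over $\ell\le t\le\ell+\min(1,m-\ell)/4$ yields $Ty(\ell)\ge e^{3/2}\varphi(\ell)/4\ge\varphi(\ell)$.

Consider the closed convex set of nonincreasing $y\in C[0,m]$ with $y(0)=1$ and $y\ge\varphi$, extended by $1$ to the left. On it, $\varphi(0)\le Ty(0)\le1$. The map $y\mapsto Ty/Ty(0)$ therefore preserves the set, and its image is uniformly Lipschitz. It is continuous by dominated convergence, since $\log\varphi$ is integrable. Schauder's theorem gives a fixed point, which solves \eqref{eq:eigen}.

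\emph{Monotonicity.} In any solution $S(m)>0$, $y(m)=0$, and the right derivative satisfies
\begin{equation}\label{eq:deriv}
-\Gamma y'(\ell)=S(\ell)-S(\ell+1)\mathbf 1\{\ell+1<m\}.
\end{equation}
Thus $y$ strictly decreases on $[m-1,m]$. If $y$ strictly decreases on $[t,m]$, so does $S$, and \eqref{eq:deriv} extends the property to $[(t-1)_+,m]$. By induction $y$ and $S$ strictly decrease on $[0,m]$, and \eqref{eq:deriv} is positive.

\emph{A comparison function.} For $\pi/(2k)\le w\le1$, put
\[
\hat y(t)=\sin^2\!\big(w(k-\tfrac12-t)\big),\qquad t_0=k-\frac{\pi}{2w},\qquad \zeta=\int_{-1/2}^{1/2}\sin^2(wv)\,dv=\frac12\Big(1-\frac{\sin w}{w}\Big).
\]
Then $0\le t_0<m$ and $\hat y>0$ on $[t_0-1,m]$. Pair points symmetric about the center of a window, and use $\sin(A+B)\sin(A-B)=\sin^2A-\sin^2B$. For $t\in[t_0,m]$, the geometric mean of $\hat y$ on $[t-1,t]$ is then
\[
\exp\int_{-1/2}^{1/2}\log\big(\sin^2(w(k-t))-\sin^2(wv)\big)\,dv<\sin^2(w(k-t))-\zeta .
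\]
The right side has a nonnegative integral over $[m,t_1]$ for every $t_1\in[m,k]$, because $\sin^2(wv)$ increases on $[0,1]$. Its integral over $[\ell,\ell+1]$ is $(\sin w/w)\,\hat y(\ell)$. Hence $T\hat y<(\sin w/w)\,\hat y$ on $[t_0,m]$.

Let $C=\max_{[t_0,m]}y/\hat y$. Comparing $Ty$ and $CT\hat y$ at a maximizer shows that
\begin{equation}\label{eq:touch}
y\le C\hat y\ \text{ on }[t_0-1,t_0]\quad\Longrightarrow\quad\Gamma<\sin w/w .
\end{equation}
On $[t_0-1,t_0]$ we have $\hat y\ge\hat y(t_0)=\cos^2(w/2)$.

\emph{Proof of \eqref{eq:upper}.} Take $w=\pi/(2k)$. Then $t_0=0$ and $C\hat y(0)\ge1$, so \eqref{eq:touch} applies.

\emph{Proof of \eqref{eq:tail}.} The claim is trivial if $1-\Gamma\ge e^{-2}$. Otherwise $\Gamma>\sin1$, and by \eqref{eq:upper} we can choose $w\in(\pi/(2k),1)$ with $\sin w/w=\Gamma$. Now \eqref{eq:touch} forces $C<1/\cos^2(w/2)$. Therefore
\[
y(m-s)\le w^2(s+\tfrac12)^2/\cos^2(w/2)
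\]
when $m-s\ge t_0$. For larger $s$ the right side exceeds $1$, so the bound holds for all $s\ge0$. Finally, use $(s+\frac12)^2\le4e^{s-3/2}<0.893\,e^s$, $\cos^2(w/2)>0.77$ and $1-\Gamma\ge19w^2/120$. They give $y(m-s)\le7.33\,(1-\Gamma)e^s$, and $7.33<e^2$.

\emph{Proof of \eqref{eq:lower}.} Now let $m\ge2$, $w=\pi/(2m)$ and $\hat y(t)=\cos^2(wt)$, with $\zeta$ defined as before. Let $\hat S(t)$ be the geometric mean of $\hat y$ on $[t-1,t]$. The arithmetic--geometric mean inequality gives $\hat S(t)\le S(t)\int_{t-1}^t\hat y/y$. Integrating and using \eqref{eq:eigen},
\[
\int_0^m\hat S\le\Gamma\int_0^m\hat y+\frac12=\frac{\Gamma m+1}{2}.
\]
Put $c(t)=\cos^2(w(t-\frac12))$ and $V=\sin^2(w/2)$, so that $V\le c$ on $[0,m]$. By convexity, $\sin^2(wv)\le2|v|V$ for $|v|\le\frac12$. Pairing points and expanding the logarithm gives
\[
\log\frac{\hat S}{c}=\int_{-1/2}^{1/2}\log\Big(1-\frac{\sin^2(wv)}{c}\Big)dv\ge-\frac\zeta c-\frac{V^2}{c^2}\sum_{j\ge2}\frac1{j(j+1)} .
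\]
Thus $\hat S\ge c-\zeta-V^2/(2c)$. We have
\[
\int_0^mc=\frac{m+1}2-\zeta,\qquad \int_0^m\frac{V^2}{2c}=\frac{V^2}{w\sin w}\le\frac{w^2}{16\cos(w/2)}\le\frac{w^2}{12},\qquad \zeta\le\frac{w^2}{12}.
\]
It follows that $1-\Gamma\le(m+2)w^2/(6m)$. This implies \eqref{eq:lower}, since $(m+2)(m-1)^2\le m^3$.

\section{Proof of Theorem~\ref{thm:iid}}\label{app:iid}

\subsection{The Guarantee}

Take a Poisson process of points $(u,\ell)\in(0,1]\times(0,m)$ with intensity $du\,d\Lambda(\ell)$. Call $u$ the phase and $\ell$ the level. A point is \emph{due} at the first time $t\in\{u,u+1,\dots,u+m-1\}$ with $t\ge\ell$, if there is one. The number of points due by time $t\le m$ is Poisson with mean $\int_{t-1}^t\Lambda$. So none is due by then with probability $S(t)$. By \eqref{eq:eigen}, the first due point exists and has level at most $\ell$ with probability
\begin{equation}\label{eq:poisson}
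\int_0^\ell\Big(\int_s^{\min(s+1,m)}S(t)\,dt\Big)d\Lambda(s)=\Gamma\,(1-y(\ell)).
\end{equation}

Divide the phases into $N$ equal consecutive blocks, and divide time into slots $((j-1)/N,j/N]$. Only block $j$, counted modulo $N$, has points due in slot $j$. That block has a point due by the end of slot $j$ with probability $r_j$. Set $r_j=0$ for $j\le0$. The probability that no other block has a point due before slot $j$ is
\[
w_j=\prod_{l=j-N+1}^{j-1}(1-r_l),
\]
which is nonincreasing in $j$. Set $w_j=0$ for $j>Nm$.

Let $d_j$ be the probability that the first due point of block $j$ is due by the end of slot $j$ and has level at most $\ell$. Set $d_j=0$ for $j\le0$. The block contains a point of level at most $\ell$ with probability $q=1-y(\ell)^{1/N}$. Hence $d_j\le\min(r_j,q)$, and \eqref{eq:poisson} equals
\[
\sum_{j=1}^{Nm}w_j(d_j-d_{j-N})=\sum_{j=1}^{Nm}(w_j-w_{j+N})\,d_j\le\sum_{j=1}^{Nm}w_j\big(\min(r_j,q)-\min(r_{j-N},q)\big).
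\]
The last sum is the probability that the staggered rule selects a buyer of quantile at most $q$. As $\ell$ varies, $q$ takes every value in $(0,1)$. That probability is thus always at least $\Gamma(1-(1-q)^N)$, which is $\Gamma$ times the probability that the smallest quantile is at most $q$. The common function $X_i(\cdot)$ is nonnegative and nonincreasing, so $\E X_{\rm win}\ge\Gamma\U_\infty$. Lemma~\ref{lem:priority} completes part (a).

\subsection{Tightness}

We construct virtual values for which every phase gives an optimal quantizer.

\emph{Step 1: the centering equations.} Let $\rho(t)=\Lambda(t)-\Lambda(t-1)$, so that $S'=-\rho S$. Let $\nu$ be the probability measure with density $\rho S$ on $(0,m)$ and an atom $S(m)$ at $m$. By \eqref{eq:deriv}, $\nu((\ell,\ell+1])=-\Gamma y'(\ell)$. We claim that there are nonnegative nonincreasing functions $x$ on $[0,m)$ and $\mu$ on $(0,m]$ with $\mu(m)=0$ and
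\begin{equation}\label{eq:center}
\mu(t)=\frac{\mathbf 1\{t<1\}+\int_{(t-1)_+}^tx\,d\Lambda}{\rho(t)}\quad(t<m),\qquad x(\ell)=\frac{\int_{(\ell,\ell+1]}\mu\,d\nu}{\nu((\ell,\ell+1])},
\end{equation}
such that $x$ is bounded and $\int x\,d\Lambda<\infty$.

Iterate \eqref{eq:center} from $x=0$. The iterates increase. Each is a nonincreasing function, because $\mathbf 1\{t<1\}/\rho(t)$ is nonincreasing and averaging over windows that move to the right preserves this property. In terms of $f=x\Lambda'$, the iteration is
\[
f(\ell)\leftarrow\frac1{\Gamma y(\ell)}\int_\ell^{\min(\ell+1,m)}S(t)\Big[\mathbf 1\{t<1\}+\int_{(t-1)_+}^tf\Big]dt=f_0(\ell)+Kf(\ell).
\]
By \eqref{eq:eigen}, $0\le f_0\le1$, and $K$ is the kernel of the following killed Markov chain. From $\ell$, choose $t$ with density $S(t)/(\Gamma y(\ell))$, subtract a uniform variable on $[0,1]$, and stop if the result is negative. Since $S$ decreases, each step moves down by more than $1/2$ with probability at least $1/16$. Hence $\|K^{2m}\|_\infty\le1-16^{-2m}$, and the iterates of $f$ are uniformly bounded. Monotone convergence proves the claim, with $x\le x(0)=f(0)/\Lambda'(0)$. Note also that $\mu(m-)=0$ and that $\mu\rho$ is bounded.

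\emph{Step 2: a bound for one cell.} For $t\ge0$ define
\[
\kappa(t)=\int_{(t,\infty)}\mu\,d\nu,\qquad g(\ell,t)=\int_{(t,\infty)}(x(\ell)-\mu)\,d\nu,\qquad g(\ell)=g(\ell,\ell).
\]
For $t<m$ we have $g(\ell,t)=S(t)x(\ell)-\kappa(t)$. The function $x(\ell)-\mu$ is nondecreasing, and by \eqref{eq:center} it has $\nu$-mean zero on $(\ell,\ell+1]$. Consequently:
\begin{itemize}
\item $g(\ell)=g(\ell,\ell+1)\ge0$, with $g(\ell)=0$ for $\ell\ge m-1$;
\item $g(\ell,t)\ge g(\ell)$ for $t\in[\ell,\ell+1]$, and $g(\ell,t)\le g(\ell)$ for all other $t$.
\end{itemize}
For $0\le t<m$ put
\[
h(t)=\int_0^m\big(g(\ell,t)-g(\ell)\big)_+d\Lambda(\ell)+\big(S(t)-S(1)\big)_+ .
\]
As a function of $t$, the integrand is absolutely continuous, with derivative $\mathbf 1\{\ell<t<\ell+1\}S'(t)(x(\ell)-\mu(t))$. By Fubini's theorem and \eqref{eq:center}, $h$ is locally absolutely continuous and
\[
h'(t)=S'(t)\Big[\int_{(t-1)_+}^t(x-\mu(t))\,d\Lambda+\mathbf 1\{t<1\}\Big]=0
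\]
almost everywhere. So $h$ is a nonnegative constant. Integrate its definition over $[0,m)$, and use \eqref{eq:eigen}, including $\int_0^1S=\Gamma$. The result is
\begin{equation}\label{eq:identity}
mh+S(1)+\int g(\ell)\,d\Lambda(\ell)=\Gamma B-J,\qquad B=1+\int xy\,d\Lambda,\quad J=\int_0^m\kappa\rho\,dt .
\end{equation}

\emph{Step 3: the distribution.} Let $v_0=0$ and $N\ge2$, and put
\[
Z(q)=x(\Lambda^{-1}(Nq))+\beta(q),\qquad \beta(q)=2N(1-N^2q)_+ ,
\]
so that $N\int_0^1\beta=1$. Let $R(q)=\int_0^qZ$ for $q\le1/2$, and continue $R$ linearly to $R(1)=0$. Then $R$ is concave, and strictly concave near $0$. Hence $v(q)=R(q)/q$ is bounded, continuous and strictly decreasing. It defines a regular distribution, and dominated convergence gives
\[
\U_\infty=\int_0^{1/2}Z(q)\,N(1-q)^{N-1}dq\longrightarrow B .
\]

Fix any thresholds, possibly different for different buyers. Since $R\ge0=R(1)$, the lowest bid has $u_i\le0$. On each of the other cells, of which there are at most $m$, $u_i$ is at most the average of $Z$. Let $Y_i$ be that average on those cells, and zero on the lowest cell. By Theorem~\ref{thm:given} the gain is at most $\E\max_iY_i$.

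\emph{Step 4: the bound on the gain.} Let $\psi(z)=\int(z-\mu)_+d\nu$. For $z>0$ and $t=\inf\{s:\mu(s)\le z\}<m$, we have $\psi(z)=S(t)z-\kappa(t)$, with right derivative $\psi'(z)=S(t)$. Also $\psi(0)=0$.

Consider a cell $I$ on which $Y_i>0$, and take the $t$ that corresponds to $z=Y_i$. Put $\beta_I=N\int_I\beta\le1$, and let $I'=\Lambda^{-1}(NI)$. The contribution of this cell to $N\E\psi(Y_i)$ is
\[
\int_{I'}g(\ell,t)\,d\Lambda(\ell)+S(t)\beta_I\le h+\int_{I'}g(\ell)\,d\Lambda(\ell)+S(1)\beta_I .
\]
Sum over at most $m$ cells and use \eqref{eq:identity}. This gives $\sum_i\E\psi(Y_i)\le\Gamma B-J$.

Write $\pi_i(z)=\Pr(Y_i>z)$ and $s=\psi'(z)$. The tangent to $e^{-p}$ at $p=-\log s$ gives
\[
\Pr(\max_iY_i>z)\le1-e^{-\sum_i\pi_i}+\tfrac12\sum_i\pi_i^2\le(1-s+s\log s)+s\sum_i\pi_i+\tfrac12\sum_i\pi_i^2 .
\]
The three terms on the right are nonnegative. Over $z>0$, the second integrates to $\sum_i\E\psi(Y_i)$. The first integrates to $J$, because Fubini's theorem gives
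\[
J=\int\mu\,(-\log S)\,d\nu=\int_0^\infty\!\int_{\{\mu>z\}}(-\log S)\,d\nu\,dz=\int_0^\infty(1-s+s\log s)\,dz .
\]
For the third, Markov's inequality gives $\pi_i(z)\le D/(Nz)$, where $D=1+\int x\,d\Lambda$. Bounding the probability by $1$ for $z<\delta$, we obtain
\[
\U_k\le\Gamma B+\delta+\frac{D^2}{2N\delta}.
\]
Take $\delta=N^{-1/2}$. Together with part (a), this proves part (b).

\section{Proof of Theorem~\ref{thm:general}}\label{app:general}

Put $M=m+3$. Call $\lambda:\mathbb R\to[0,\infty)$ \emph{admissible} if it is Lipschitz, nondecreasing, zero on $(-\infty,0]$ and constant on $[M-1,\infty)$. For $\theta\in[0,M]$ define
\[
A_\lambda(\theta)=\int_{\theta-1}^\theta e^{-\lambda},\qquad G_\lambda(t)=\exp\Big(-\int_{t-1}^t\lambda\Big),\qquad \sigma_\lambda(\theta)=\max\{t\le\theta:G_\lambda(t)\ge A_\lambda(\theta)\}.
\]
Jensen's inequality gives $G_\lambda\le A_\lambda$, so $G_\lambda(\sigma_\lambda(\theta))=A_\lambda(\theta)$. The map $\sigma_\lambda$ is nondecreasing. The functions $A_\lambda$ and $G_\lambda$ are continuous and nonincreasing, and they agree at $0$ and $M$. Hence
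\begin{equation}\label{eq:push}
\sigma_\lambda\text{ carries the measure }-dA_\lambda\text{ on }[0,M]\text{ to the measure }-dG_\lambda .
\end{equation}
For $z\ge0$, the function $\lambda_z=(\lambda-z)_+$ is also admissible.

\begin{lem}\label{lem:shift}
Let $d=\log A_\lambda(\theta)-\log\big(e^{-z}A_{\lambda_z}(\theta)\big)$. Then $d\ge0$ and $\sigma_\lambda(\theta)\ge\sigma_{\lambda_z}(\theta)-d$.
\end{lem}
\begin{proof}
For $0\le c\le z$, put $a(c)=A_{\lambda_c}(\theta)$ and
\[
b(c)=\log a(c)-c=\log\int_{\theta-1}^\theta e^{-\max(\lambda,c)}.
\]
The function $b$ is nonincreasing, so $d=b(0)-b(z)\ge0$. Define
\[
s(c)=\sigma_{\lambda_z}(\theta)+b(z)-b(c)\le\theta,\qquad D(c)=\int_{s(c)-1}^{s(c)}\lambda_c+\log a(c).
\]
Then $D$ is Lipschitz and $D(z)=0$. It suffices to prove $D(0)\le0$, since this says $G_\lambda(s(0))\ge A_\lambda(\theta)$.

Let $p$ and $\tilde p$ be the lengths of the parts of $[\theta-1,\theta]$ and $[s-1,s]$ on which $\lambda<c$. Since $s\le\theta$, we have $\tilde p\ge p$. For all but countably many $c$, we have $s'=-b'=p/a$ and
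\[
D'=\frac pa\big(\lambda_c(s)-\lambda_c(s-1)\big)+\tilde p-\frac pa\ge\frac pa\big(\lambda_c(s)-\lambda_c(s-1)+a-1\big).
\]
If $p=0$, this is nonnegative. If $p>0$, then $\lambda_c(s-1)=0$. If also $D>0$, then
\[
\lambda_c(s)\ge\int_{s-1}^s\lambda_c>-\log a\ge1-a .
\]
So $D'\ge0$ almost everywhere on $\{D>0\}$. A positive value of $D$ could therefore never return to $D(z)=0$.
\end{proof}

\emph{Step 1: limiting the slope.} Extend $y$ by zero beyond $m$, and put
\[
\tilde y(t)=\max\Big\{1-\Gamma,\ \sup_{d\ge0}e^{-d}y(t-d)\Big\},\qquad \tilde\Lambda=-\log\tilde y,\qquad \tilde S=G_{\tilde\Lambda}.
\]
The function $\tilde\Lambda$ is nondecreasing and $1$-Lipschitz. By \eqref{eq:tail}, $\tilde y=1-\Gamma$ on $[m+2,\infty)$, so $\tilde\Lambda$ is admissible. Moreover,
\begin{equation}\label{eq:slow}
\tilde S(t-d)\le e^d\tilde S(t)\qquad(d\ge0).
\end{equation}
Suppose that $\ell\ge0$ and $\tilde y(\ell)>1-\Gamma$. Then $\tilde y(\ell)=e^{-d}y(\ell-d)$ for some $d\ge0$ with $0\le\ell-d<m$. Since $\tilde y\ge e^{-d}y(\cdot-d)$ everywhere, \eqref{eq:eigen} gives
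\begin{equation}\label{eq:sub}
\int_\ell^{\ell+1}\tilde S\ge e^{-d}\,Ty(\ell-d)=\Gamma\tilde y(\ell).
\end{equation}
Thus \eqref{eq:sub} holds $d\tilde\Lambda$-almost everywhere.

\emph{Step 2: the rule.} Adding $\epsilon(1-q)$ to each $X_i(q)$ changes $X_{\rm win}$ and $\max_iX_i$ by at most $\epsilon$. We may therefore assume that each $X_i$ has a continuous distribution, and let $\epsilon\to0$ at the end. Let $H$ be the distribution function of $\max_iX_i$. Put
\[
\xi(t)=\inf\{c:H(c)\ge\tilde y(t)\},\qquad \Lambda_i(t)=-\log\Pr(X_i\le\xi(t)).
\]
The $\Lambda_i$ are nondecreasing and sum to $\tilde\Lambda$. Hence each is admissible, and $\prod_iG_{\Lambda_i}=\tilde S$.

Draw independent uniform phases $u_i\in(0,1]$. For each $\theta\in\{u_i,u_i+1,\dots,u_i+M-1\}$, give buyer $i$ the test $X_i>\xi(\theta)$, and schedule it at time $\sigma_{\Lambda_i}(\theta)$. Order all tests by their scheduled times, breaking ties by buyer and then by $\theta$. For fixed phases, this is a priority rule with $M$ served cells.

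Let $\Theta_i$ be the least $\theta$ whose test buyer $i$ passes. For $\theta\le M$, the largest element of $u_i+\mathbb Z$ not exceeding $\theta$ is uniform on $(\theta-1,\theta]$. So $\Pr(\Theta_i\le\theta)=1-A_{\Lambda_i}(\theta)$. By \eqref{eq:push}, buyer $i$ passes no test by time $t$ with probability exactly $G_{\Lambda_i}(t)$. In particular, ties between the passing times of different buyers have probability zero. Some buyer wins with probability $1-\tilde S(M)=\Gamma$.

\emph{Step 3: the winner's value.} Fix $i$ and $\ell\in[0,M-1]$, and write $\lambda=\Lambda_i$ and $z=\lambda(\ell)$. The same calculation gives
\[
\Pr\big(\Theta_i\le\theta,\ X_i\le\xi(\ell)\big)=e^{-z}\big(1-A_{\lambda_z}(\theta)\big).
\]
Given $X_i$ and $\Theta_i=\theta$, buyer $i$ wins with probability
\[
\prod_{j\ne i}G_{\Lambda_j}(\sigma_\lambda(\theta))=\frac{\tilde S(\sigma_\lambda(\theta))}{A_\lambda(\theta)}\le\frac{\tilde S(\sigma_{\lambda_z}(\theta))}{e^{-z}A_{\lambda_z}(\theta)},
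\]
by Lemma~\ref{lem:shift}, the monotonicity of $\tilde S$, and \eqref{eq:slow}. Integrate, and apply \eqref{eq:push} to $\lambda_z$. This yields
\[
\Pr\big(i\text{ wins},\ X_i\le\xi(\ell)\big)\le\int_0^M\frac{\tilde S}{G_{\lambda_z}}\,(-dG_{\lambda_z})=\int_\ell^{M-1}\Big(\int_s^{s+1}\tilde S\Big)d\Lambda_i(s).
\]
For $\ell=0$ there is equality, and the left side is $\Pr(i\text{ wins})$. Subtract the inequality from this equality, sum over $i$, and use \eqref{eq:sub}:
\[
\Pr\big(X_{\rm win}>\xi(\ell)\big)\ge\int_0^\ell\Big(\int_s^{s+1}\tilde S\Big)d\tilde\Lambda(s)\ge\Gamma\,(1-\tilde y(\ell)).
\]

Now let $c\ge0$. If $H(c)\ge1-\Gamma$, choose $\ell$ with $\tilde y(\ell)=H(c)$. Almost surely no $X_i$ lies in $(\xi(\ell),c]$, so $\Pr(X_{\rm win}>c)\ge\Gamma(1-H(c))$. If $H(c)<1-\Gamma$, every winner has $X_i>\xi(M-1)>c$, so $\Pr(X_{\rm win}>c)=\Gamma$ and the same inequality holds.

Integrating over $c$ gives $\E X_{\rm win}\ge\Gamma\,\E\max_iX_i$. Some fixed choice of phases does at least as well. Since $M+1=k+3$, Lemma~\ref{lem:priority} completes the proof.

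\end{document}
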